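# Counterfactual Learning without Harm: The Speed of a Decision Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** The log of a deterministic policy shows how actions compare only at its decision boundary. When effects are heterogeneous, one log therefore justifies only a marginal change of policy. We determine what a sequence of such changes can achieve if no individual's expected reward may fall below that under the logging policy. With two actions and Hölder continuous rewards, the least attainable regret on each instance is determined, up to constants, by a weighted shortest-path distance from the set where the logging policy is already right. One learner attains it on all instances. For a conservative Lipschitz bound we also find the exact leading constant, which gives the maximal speed of a decision boundary. For any number of actions and smoother rewards, we give conditions under which harmless learning attains the minimax regret of unrestricted bandit algorithms, up to a logarithmic factor.

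## 1 Introduction

Many production policies are deterministic, and their operators are often unable or unwilling to randomize. Narita, Okumura, Shimizu and Yata (2023) show that logs from such policies remain useful, because individuals on the two sides of a decision boundary are comparable. They evaluate arbitrary counterfactual policies by assuming that reward differences are constant across contexts. They identify this assumption as a limitation, and observe that without it their estimates concern a small shift of the boundary.

A small shift, however, creates a new boundary and a new log, which may justify another shift. Do these steps lead to the optimal policy, and how long must they take? We answer both questions with nonparametric heterogeneous effects. We require learning to be *harmless*: with high probability, nobody receives a lower conditional mean reward than the logging policy would give them.

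**Method.** Our learner overrides an action only where confidence bounds show that another is better. It never takes an action for the sake of information. If the logging policy is deterministic, so is every deployed policy.

**Results.** Suppose that contexts are $p$-dimensional, rewards are known to be $L$-Lipschitz, and $\Delta(x)$ is the gap between two actions. The number of rounds needed before context $x$ can be switched is governed by
$$\inf_\gamma\int_\gamma \frac{L^{p+1}}{\Delta^{p+3}},$$
where $\gamma$ runs to $x$ from the set where the logging policy uses the optimal action.

- Theorem 1 turns this distance into matching upper and lower regret bounds for each instance and every Hölder exponent $s\le1$.
- Theorem 2 gives the exact constant for Lipschitz rewards as $L$ grows.
- Theorem 3 treats smoothness $s>1$ and any number of actions. If rewards cross transversally and the logging policy is right somewhere in each connected optimal region, regret is $\tilde O(T^{p/(2s+p)})$. Unrestricted exploration cannot improve this exponent.

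**Related Work.** The Approximate Propensity Score is due to Narita and Yata (2021). Chen and Gao (2026) give minimax rates for averages over a fixed boundary. Khan, Saveski and Ugander (2024), Ben-Michael et al. (2021), Zhang, Ben-Michael and Imai (2022), and Qiu and Stoye (2026) extrapolate from one log to bound a policy's value or choose one update. We study the limits of all sequences of updates.

The closest algorithmic work is SafeOpt (Sui et al. 2015), from which we take the idea of growing a certified set by Lipschitz confidence bounds. There the learner chooses its query points, and the guarantee is an upper bound relative to a reachable set. Moradipari, Thrampoulidis and Alizadeh (2020) impose a baseline constraint in every round of a linear bandit. We know of no earlier instance-wise characterization of the time that safe expansion requires.

Perchet and Rigollet (2013) and Hu, Kallus and Mao (2022) obtain minimax rates for nonparametric contextual bandits using exploration. The exploration-free guarantees of Kannan et al. (2018) and Bastani, Bayati and Khosravi (2021) assume parametric rewards. Slivkins, Xu and Zuo (2025) show that greedy learning typically fails for Lipschitz rewards on finite context sets.

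Our lower bounds start from the change of measure of Lai and Robbins (1985). The additional step is a barrier argument showing that local waiting times add up along paths.

## 2 Framework

The actions are $\mathcal A=\{1,\dots,m\}$ and the context space is $\mathcal X=[0,1]^p$. Let $B(x,r)$ be the closed Euclidean ball intersected with $\mathcal X$. Individuals $(X_t,Y_t(1),\dots,Y_t(m))$, $t=1,\dots,T$, are i.i.d., and $\mu_a(x)=E[Y(a)\mid X=x]$.

A known measurable logging policy takes action $a$ with probability $ML(a|x)$. A *learner* chooses a policy $\pi_t$ using past data and possibly a private random seed. It draws $A_t\sim\pi_t(\cdot|X_t)$ and observes $Y_t=Y_t(A_t)$.

For $0<s\le1$, let $\mathcal F(s,L)$ consist of all $\mu$ with $|\mu_a(x)-\mu_a(y)|\le L\|x-y\|^s$ for every $a$. For $s>1$, put $k=\lceil s\rceil-1$. Then $\mathcal F(s,L)$ consists of those $\mu\in\mathcal F(1,L)$ whose derivatives of orders $0,\dots,k$ are bounded by $L$ and whose $k$th derivatives are $(s-k)$-Hölder with constant $L$. Fix $\kappa\in(0,1]$.

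**Assumption 1 (Bounded Density, Noise and Effects).** The density $f$ of $X$ satisfies $\kappa\le f\le1/\kappa$. Given $X$, each $Y(a)-\mu_a(X)$ is 1-sub-Gaussian. Also $|\mu_a-\mu_b|\le1$ for all $a,b$.

By *Gaussian noise* we mean that these errors are conditionally $N(0,1)$. The Approximate Propensity Score (APS) $p_r^{ML}(a|x)$ is the average of $ML(a|\cdot)$ over $B(x,r)$.

**Assumption 2 (Uniformly Nonzero APS).** If $ML(a|x)>0$, then $p^{ML}_r(a|x)\ge\kappa$ for all $r\in(0,1]$.

This requires no overlap. It holds for some $\kappa$ whenever $ML$ is constant on each of finitely many convex cells with nonempty interior. Decision trees and their mixtures with A/B test segments are examples.

**Learning Target.** We seek to minimize the regret
$$R_T=E\sum_{t=1}^T\Big(\max_a\mu_a(X_t)-\mu_{A_t}(X_t)\Big)$$
subject to the following constraint.

**Definition 1 (Harmless Learner).** A learner is *harmless* if, for every $\mu\in\mathcal F(s,L)$,
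$$P_\mu\Big(\sum_a\big(\pi_t(a|X_t)-ML(a|X_t)\big)\mu_a(X_t)<0\ \text{ for some }t\le T\Big)\le\alpha .$$

Here $f$, $ML$ and the noise law are held fixed. Throughout, $T\ge2$, $1\le L\le T^{\min(s,1)/p}$, $\alpha\le T^{-2}$, and $\ell=\log(1/\alpha)$. Unless stated otherwise, positive constants $c,C$, including those in $\asymp$, depend only on $p,s,m,\kappa$.

## 3 Learning with Infinite Data

Let $s\le1$. Let $\Delta(x)$ be the gap between the two largest mean rewards. Where $\Delta(x)>0$, let $a^*(x)$ be the optimal action. Define
$$\delta(x)=\Big(\frac{\Delta(x)}{L}\Big)^{1/s},\qquad g(x)=\max_a\mu_a(x)-\sum_aML(a|x)\mu_a(x),$$
$$S=\{x:\Delta(x)>0,\ ML(a^*(x)|x)>0\}.$$
Thus $\delta$ is the scale on which the best action can be extrapolated, and $g$ is the loss of the logging policy. Let $\Gamma(x)$ be the set of rectifiable paths in $\{\Delta>0\}$ from $S$ to $x$. Path integrals are with respect to length, and $\inf\emptyset=\infty$.

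Consider first an idealization in which deploying $\pi$ reveals $\mu_a(x)$ whenever $\pi(a|x)>0$. Deployment 0 is $ML$. Each later policy must be at least as good as $ML$ at every context, under every member of $\mathcal F(s,L)$ consistent with what has been revealed.

**Proposition 1 (Number of Deployments).** *Let $m=2$, $s\le1$, $\mu\in\mathcal F(s,L/2)$ and $g(x)>0$. The earliest deployment that can give $a^*(x)$ probability one at $x$ has index*
$$\asymp\ 1+\inf_{\gamma\in\Gamma(x)}\int_\gamma\frac1\delta .$$

In particular, marginal changes reach exactly those connected components of $\{\Delta>0\}$ that meet $S$. The distance is an analogue of the quasihyperbolic metric of Gehring and Palka (1976).

## 4 Learning with Finite Data

**Learner.** Let $s\le1$. Take a grid $Z_0\subset\mathcal X$ of size at most $C(LT)^{p/s}$ such that every $x$ has some $z\in Z_0$ with $L\|x-z\|^s\le1/T$. Put $\ell'=\log(4mT|Z_0|/\alpha)\le C\ell$.

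For $z\in Z_0$ and $H\in\{1/T,2/T,\dots,1\}$, give each past round $u$ the weight
$$w_u=1\{A_u=a\}\,(H-L\|X_u-z\|^s)_+ .$$
Weights of this shape go back to Sacks and Ylvisaker (1978). Form the following interval for $\mu_a(x)$, read as $\mathbb R$ if all weights vanish:
$$\frac{\sum_u w_uY_u}{\sum_u w_u}\ \pm\ \left[\frac{\sum_u w_u(H-w_u/2)+\ell'}{\sum_u w_u}+L\|x-z\|^s\right].\tag{1}$$
The current lower bound for $\mu_a(x)$ is the largest lower endpoint over all $z$, $H$ and rounds so far. The upper bound is the smallest upper endpoint.

The learner keeps a table $G_t(x,b)$ of the action that replaces recommendation $b$ at $x$, starting from $G_0(x,b)=b$. In round $t$:

1. At each $x$, find the action $\hat a$ with the largest lower bound, breaking ties by index.
2. Replace by $\hat a$ every entry at $x$ whose upper bound is below that lower bound.
3. Draw $A_t^0\sim ML(\cdot|X_t)$ and take $A_t=G_t(X_t,A^0_t)$.

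The learner does not use $f$, $\kappa$, $\Delta$ or $S$.

**Instance-wise Optimality.** Define
$$q(x)=\frac1{\Delta(x)^2\delta(x)^p},\qquad d(x)=\inf_{\gamma\in\Gamma(x)}\int_\gamma\frac q\delta,\qquad D(x)=q(x)+d(x),$$
with $D=\infty$ where $\Delta=0$. A randomized experiment needs about $\ell q(x)$ rounds to certify the best action near $x$. The term $d(x)$ adds up these waiting times over steps of length $\delta$. Let
$$\Psi_T=E\big[g(X)\min\{T,\ell D(X)\}\big].$$

**Theorem 1 (Optimal Harmless Regret).** *Let $s\le1$ and suppose that Assumption 1 holds.*

*(a) The learner above is harmless. With probability at least $1-\alpha$, every update weakly improves the policy at every context. If $\mu\in\mathcal F(s,L)$ and Assumption 2 holds, then $R_T\le C\Psi_T+2$.*

*(b) If $m=2$, the noise is Gaussian and $\mu\in\mathcal F(s,L/2)$, then every harmless learner has $R_T\ge c\Psi_T-1$.*

Part (b) holds at each instance separately. It covers randomized learners, and learners designed with that instance in mind.

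**Exact Speed.** Let $\omega_{p-1}$ be the volume of the unit ball in $\mathbb R^{p-1}$, with $\omega_0=1$. Define
$$c_p=\frac{(p+1)(p+2)(p+3)}{\omega_{p-1}},\qquad U(x)=\inf_{\gamma\in\Gamma(x)}\int_\gamma\frac{c_p}{f\,\Delta^{p+3}} .$$

**Theorem 2 (Exact Constant).** *Let $m=2$ and $s=1$. Fix an instance with Lipschitz $\mu$, continuous $f$ and Gaussian noise that satisfies Assumptions 1 and 2. Suppose that $L\to\infty$, $\ell/\log L\to\infty$ and $T/(\ell L^{p+1})\to\theta\in(0,\infty)$. Then*
$$\inf_{\text{harmless learners}}\ \frac{R_T}{\ell L^{p+1}}\ \longrightarrow\ E\big[g(X)\min\{\theta,U(X)\}\big].$$
*The learner above attains this limit if it makes no replacement during the first $\lceil\ell L^{p+1/2}\rceil$ rounds.*

The limit is the regret of a boundary that starts from $S$ and advances, per round, a distance
$$\frac{f(x)\,\Delta(x)^{p+3}}{c_p\,L^{p+1}\log(1/\alpha)}.\tag{2}$$

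**Smoother Rewards.** For $s>1$, we run the learner with exponent 1 and add the local polynomial intervals of Appendix A. Let $\Omega_a$ be the set where $a$ is uniquely optimal.

**Assumption 3 (Regular Crossing).** For every action $a$:

(a) $\max_b\mu_b(x)-\mu_a(x)\ge\kappa\min\{1,\operatorname{dist}(x,\Omega_a)\}$ for all $x$.

(b) Every $x\in\overline{\Omega}_a$ is the start of a 1-Lipschitz path $\gamma:[0,v_0]\to\mathcal X$, with $v_0\ge\kappa$ and $\gamma(v_0)\in S$, such that $\gamma(v)\in\Omega_a$ and $\Delta(\gamma(v))\ge\kappa v$ for $v>0$.

(c) $P(\Delta(X)\le\varepsilon)\le\varepsilon/\kappa$ for all $\varepsilon>0$.

Appendix A verifies this when rewards cross transversally and $S$ meets every component of every $\Omega_a$.

**Theorem 3 (Minimax Regret without Exploration).** *Let $s>1$ and $m\ge2$. Constants may also depend on $L$.*

*(a) The augmented learner is harmless. If $\mu\in\mathcal F(s,L)$ and Assumptions 1–3 hold, then*
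$$R_T\le C\,\ell^{2s/(2s+p)}\,T^{p/(2s+p)}.$$

*(b) For $m=2$ and small $\kappa$, there is a deterministic $ML$ for which every learner, harmless or not, has $R_T\ge cT^{p/(2s+p)}$ on some such instance.*

## 5 Examples

Let $m=2$, with Gaussian noise.

**Moving a Cutoff.** For a scalar context, (2) equals $f\Delta^4/(24L^2\log(1/\alpha))$. Halving the effect at the cutoff makes its harmless movement sixteen times slower.

**Unreached Regions.** Fix an instance covered by both parts of Theorem 1, and take $\alpha=T^{-2}$. By dominated convergence, $\Psi_T=o(T)$ exactly when every component of $\{\Delta>0\}$ meets $S$. This condition is therefore necessary and sufficient for sublinear harmless regret.

**Flat Crossings.** Let $s\le1$, $u=x_1-1/2$, $\mu_1=0$ and $\mu_2=c\operatorname{sign}(u)|u|^\rho$, where $\rho\ge s$. Fix $L$, let $\ell\le T$, and let $ML$ choose action 2 when $u>1/4$. Then $D\asymp u^{-\lambda}$ on $0<u\le1/4$, where $\lambda=\rho(2s+p+1)/s-1$. The optimal harmless regret is of order
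$$\int_0^{1/4}u^\rho\min\{T,\ell u^{-\lambda}\}\,du\ \asymp\ T(\ell/T)^{(\rho+1)/\lambda},$$
with constants depending also on $\rho$ and $L$. Exploration achieves $O(T^{1-s(1+1/\rho)/(2s+p)})$ (Perchet and Rigollet 2013). The exponents agree when $\rho=s$, and harmlessness has a polynomial price when $\rho>s$. For $s=p=1$ and $\rho=2$, the exponents are $4/7$ and $1/2$.

## 6 Conclusion

Constant reward differences are not needed to learn an optimal policy from deterministic logs, provided that the policy can be redeployed and is already right somewhere in each connected optimal region. The cost of doing so without harm is a shortest-path distance. Our instance-wise lower bounds concern two actions and $s\le1$, and their analogues for more actions or smoother rewards remain open. The rates depend on $p$, as is usual for nonparametric rewards, and the learner needs a valid bound $L$.

## Appendix A. Regularity Conditions and Discussion

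**A sufficient condition for Assumption 3.** Let $\mu$ be $C^1$. Suppose that whenever $a$ ties for the maximum at $x$, some $x'\in\mathcal X$ satisfies $(\nabla\mu_a(x)-\nabla\mu_b(x))\cdot(x'-x)>0$ for all other maximizers $b$. Suppose also that $S$ meets every component of every $\Omega_a$.

Put $\tau_a=\mu_a-\max_{b\ne a}\mu_b$. Near each of its zeros, $\tau_a$ increases at a positive rate along rays toward the corresponding $x'$. Finitely many such neighborhoods cover the zero set. Hence, for some $c>0$, every point with $|\tau_a|\le c^2/2$ starts a segment of length $c$ on which $\tau_a$ increases at rate at least $c$.

This gives (a) and the first part of the path in (b). It also gives (c), by polar coordinates around the points $x'$. The compact set $\{\tau_a\ge c^2/2\}$ is covered by finitely many closed balls in $\Omega_a$, each joined to $S$ by a fixed polygon in $\Omega_a$. These complete the paths, which may pause at their endpoints. So Assumption 3 holds for small $\kappa$.

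**Intervals for $s>1$.** For $z\in Z_0$ and dyadic $h\in[1/T,1]$, let $\phi(x)$ list the monomials of degree at most $k$ in $(x-z)/h$. Sum over the $N$ past rounds with $A_u=a$ and $X_u\in B(z,h)$, and put $M=\mathrm{Id}+\sum\phi(X_u)\phi(X_u)^\top$. For $x\in B(z,h)$, add the interval
$$\phi(x)^\top M^{-1}\sum\phi(X_u)Y_u\ \pm\ C_*\Big[h^s+\|\phi(x)\|_{M^{-1}}\big(\sqrt\ell+\sqrt N h^s\big)\Big],\tag{3}$$
where $C_*=C_*(p,s,m,L)$ is sufficiently large.

## Appendix B. Notations and Lemmas

Here $s\le1$, except in references to (3). Write $\xi_u=Y_u-\mu_{A_u}(X_u)$. We use Ville's inequality: a nonnegative supermartingale starting at 1 ever exceeds $e^K$ with probability at most $e^{-K}$.

### B.1 Chains

For $\Delta(y)>0$, put $r(y)=c_0\delta(y)$ and $B_y=B(y,r(y))$. Reward differences are Hölder with constant $2L$. We can therefore choose $c_0=c_0(s)$ so small that $L(4r(y))^s\le\Delta(y)/100$ and, for $x\in B(y,4r(y))$,
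$$a^*(x)=a^*(y),\qquad 0.98\le\frac{\Delta(x)}{\Delta(y)}\le1.02,\qquad \frac12\le\frac{r(x)}{r(y)}\le2.\tag{4}$$

**Lemma B.1.** *For $\gamma\in\Gamma(x)$ there are $y_0\in S,y_1,\dots,y_J=x$ with $y_{j+1}\in B_{y_j}$ such that, for both $\varphi=1$ and $\varphi=q$,*
$$\sum_j\varphi(y_j)\le C\Big(\varphi(x)+\int_\gamma\varphi/\delta\Big).$$

*Proof.* Let $y_{j+1}$ be the first later point of $\gamma$ at distance $r(y_j)$ from $y_j$, or $x$ if there is none. The process ends because $r$ is bounded below on $\gamma$. Every step except possibly the last covers an arc in $B_{y_j}$ of length at least $r(y_j)$. By (4), that arc contributes at least $c\varphi(y_j)$ to the integral. The last two terms of the sum are at most $C\varphi(x)$. ∎

### B.2 The Learner

**Lemma B.2.** *With probability at least $1-\alpha$, all intervals cover their targets. On this event every replacement is a strict improvement. Moreover, if the updated table uses $b$ at $x$, then $\mu_a(x)-\mu_b(x)$ is at most the sum of the lengths of the current intervals for $a$ and $b$ at $x$.*

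*Proof.* The processes $\exp(\pm\sum w_u\xi_u-\sum w_u^2/2)$ are supermartingales. So with probability at least $1-\alpha/2$, we have $|\sum w_u\xi_u|\le\sum w_u^2/2+\ell'$ for all $a,z,H$ and all rounds. If $w_u>0$, then $|\mu_a(X_u)-\mu_a(z)|\le H-w_u$. These two facts give coverage of (1).

For (3), Taylor's theorem gives $\mu_a=\vartheta^\top\phi+e$ on $B(z,h)$, with $\|\vartheta\|\le C$ and $|e|\le Ch^s$. The estimation error is
$$-e(x)+\phi(x)^\top M^{-1}\Big(-\vartheta+\sum\phi(X_u)e(X_u)+\sum\phi(X_u)\xi_u\Big).$$
The first two terms in parentheses have $M^{-1}$-norm at most $C$ and $C\sqrt Nh^s$. By Theorem 1 of Abbasi-Yadkori, Pál and Szepesvári (2011), with probability at least $1-\alpha'$ the squared $M^{-1}$-norm of the third is at most $2\log(\sqrt{\det M}/\alpha')$ at all times. A union bound makes this at most $C\ell$ for all $a,z,h$, with probability at least $1-\alpha/2$.

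Under coverage, a replaced action is strictly worse than its replacement. After the update, the upper bound of each entry is at least every action's lower bound. ∎

**Lemma B.3.** *There is $C_1$ with the following property for all $\varepsilon\in(0,1]$ and $y\in\mathcal X$. Once $a$ has been taken at least $C_1\ell/\varepsilon^2$ times in $\{x:L\|x-y\|^s\le\varepsilon/100\}$, its interval has length at most $\varepsilon/5$ throughout that set.*

*Proof.* The count $N$ is at most $T$, so $1/T\le\varepsilon/100$ for large $C_1$. Take the grid point $z$ nearest $y$ and a height $H\in[\varepsilon/25,\varepsilon/20]$. On the set, $L\|x-z\|^s\le\varepsilon/50$, so each of the $N$ weights is at least $\varepsilon/50$. The half-length of (1) is at most $\varepsilon/20+50\ell'/(N\varepsilon)+\varepsilon/50\le\varepsilon/10$. ∎

**Lemma B.4.** *Under Assumptions 1 and 2, the following holds with probability at least $1-1/T$. For every $y$, every $r\in(0,1]$ and every block of $n$ consecutive rounds with $nr^p\ge C\ell$, between $cnr^p$ and $Cnr^p$ contexts fall in $B(y,r)$. If $ML(a|y)>0$, at least $cnr^p$ of them have $A_t^0=a$.*

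*Proof.* Only $r\ge1/T$ matters. Consider balls with dyadic radii and centers on a $1/(8T)$-net. One of them lies between $B(y,r/8)$ and $B(y,r)$, and one lies between $B(y,r)$ and $B(y,8r)$. Both have probability $\asymp r^p$. If $ML(a|y)>0$, the same holds for their intersections with $\{A^0=a\}$, by Assumption 2. The pairs $(X_t,A_t^0)$ are i.i.d. Apply Chernoff's bound to these $T^{O(1)}$ sets and blocks, using $\ell\ge\log T$. ∎

Let $\mathcal E$ be the intersection of the events in Lemmas B.2 and B.4, so $P(\mathcal E^c)\le2/T$. Put $N(y)=C_1\ell/\Delta(y)^2$. Call $y$ *reached* once $a^*(y)$ has been taken at least $2N(y)$ times in $B_y$.

**Lemma B.5 (Propagation).** *There is $C_2$ such that, on $\mathcal E$, each $y$ with $C_2\ell D(y)\le T$ is reached by round $C_2\ell D(y)$. Afterwards, suboptimal actions are taken at most $2(m-1)N(y)$ times in $B_y$.*

*Proof.* Suppose that $a^*(y)$ has been taken at least $N(y)$ times in $B(y,4r(y))$. Once another action $b$ has been taken $\lceil N(y)\rceil\le2N(y)$ times in $B_y$, both intervals have length at most $\Delta(y)/5$ there. By (4) and Lemma B.2, $b$ is never taken in $B_y$ again. This proves the second claim.

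Take a chain to $y$ from Lemma B.1 with $\sum_jq(y_j)\le CD(y)$. An optimal recommendation is never replaced, so Lemma B.4 shows that $y_0$ is reached within $C\ell q(y_0)$ rounds.

Suppose that $y_j$ is reached. By (4), $B_{y_j}\subset B(y_{j+1},4r(y_{j+1}))$ and $2N(y_j)\ge N(y_{j+1})$. The first paragraph then shows that $y_{j+1}$ is reached after $\lceil 2mN(y_{j+1})\rceil$ further arrivals in $B_{y_{j+1}}$. By Lemma B.4, this takes at most $C\ell q(y_{j+1})$ rounds. Sum over $j$. ∎

### B.3 Alternatives and Barriers

Let $m=2$ and $\mu\in\mathcal F(s,L_0)$ with $L_0\le L/2$. For an action $a$, let $b$ be the other action and $\tau_a=\mu_a-\mu_b$. Given $z$ and $\eta>0$, define $\mu'$ by
$$\mu'_b=\mu_b,\qquad \mu_a'(y)=\min\{\mu_a(y),\ \mu_b(z)-\eta+L\|y-z\|^s\}.$$
Then $\mu'\in\mathcal F(s,L)$, and $\mu'_a(x)<\mu'_b(x)$ whenever $L\|x-z\|^s\le\eta/2$. The difference $W_{a,z}=\mu_a-\mu_a'$ satisfies
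$$0\le W_{a,z}(y)\le\big(\tau_a(z)+\eta-(L-L_0)\|y-z\|^s\big)_+ .\tag{5}$$

Put $k_s=1-2^{-s}$. The next lemma shows that evidence cannot cross a region where the gap vanishes.

**Lemma B.6.** *If $\eta\le k_s\tau_a(z)/2$ and $W_{a,z}(y)>0$, then $\|y-z\|\le4^{1/s}\delta(z)$, and $\tau_a\ge k_s\tau_a(z)/3$ on the segment from $z$ to $y$.*

*Proof.* The first claim follows from (5). Put $e=L\|y-z\|^s$, so that $\mu_a(y)-\mu_b(z)>e-\eta$. At $y'=z+v(y-z)$ with $v\in[0,1]$,
$$\tau_a(y')\ge e-\eta-\tfrac e2\big(v^s+(1-v)^s\big)\ge k_se-\eta .$$
Also $\tau_a(y')\ge\tau_a(z)-e$. Adding $k_s$ times this inequality gives $(1+k_s)\tau_a(y')\ge k_s\tau_a(z)/2$. Finally, $k_s\le1/2$. ∎

Now choose $h$ with $\eta:=2Lh^s\le1$, and a finite set $Z$ whose balls $B(z,h)$ cover $\mathcal X$. Let $t_1,t_2:\mathcal X\to[0,\infty]$ be measurable *schedules*. Put $t_a^0(y)=0$ if $ML(a|y)>0$, and $t_a^0(y)=t_a(y)$ otherwise. Define
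$$T_{a,z}=\min\Big\{T,\sup_{B(z,h)}t_a\Big\},\qquad I=\max_{a,\,z\in Z}\ \frac12\int W_{a,z}^2\,(T_{a,z}-t_a^0)_+\,f .$$

**Lemma B.7 (Barrier).** *Let the noise be Gaussian. For $K,\lambda>0$, put $\chi(\lambda)=(e^{2\lambda(1+\lambda)}-1)/2$ and*
$$\beta=2|Z|\big(\alpha e^K+e^{-\lambda K+\chi(\lambda)I}\big).$$
*Every harmless learner satisfies*
$$R_T\ge(1-\beta)\,E\big[g(X)\min\{T,t_{a^*(X)}(X)\}\big]-\beta.$$

*Proof.* Call round $t$ *premature* for $a$ if $\pi_t(a|X_t)>ML(a|X_t)$ and $t-1\le t_a(X_t)$. Fix $a,z$ and write $W=W_{a,z}$, so $W\le2$. Let $E_t$ be the event that $t$ is the first premature round, that it is premature for $a$, and that $X_t\in B(z,h)$. These events are disjoint, and each implies harm under $\mu'$. Hence $\sum_tP_{\mu'}(E_t)\le\alpha$.

Consider the deterministic set
$$\mathcal U=\{(u,y):\ 1\le u\le T_{a,z},\ \text{and either }ML(a|y)>0\text{ or }u-1>t_a(y)\}.$$
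For each $y$ it contains at most $(T_{a,z}-t_a^0(y))_+$ rounds $u$. Let
$$\Lambda_t=\sum_{u\le t}1\{A_u=a,\ (u,X_u)\in\mathcal U\}\big(W(X_u)\xi_u+W(X_u)^2/2\big).$$
On $E_t$, every earlier use of $a$ belongs to $\mathcal U$. On that event, $\Lambda_{t-1}$ is therefore the log-likelihood ratio of $\mu$ to $\mu'$ for the seed, the past data and $X_t$. These variables determine $E_t$, so
$$\sum_tP_\mu(E_t)\le\alpha e^K+P_\mu\big(\max_t\Lambda_t>K\big).$$

By convexity, $e^{\lambda(1+\lambda)W^2/2}-1\le\chi(\lambda)W^2/2$. Thus
$$E_\mu\big[e^{\lambda(\Lambda_u-\Lambda_{u-1})}\mid\text{past}\big]\le\exp\Big(\frac{\chi(\lambda)}2\int W(y)^2\,1\{(u,y)\in\mathcal U\}f(y)\,dy\Big).$$
The exponents are nonnegative and sum to at most $\chi(\lambda)I$. Ville's inequality gives $P_\mu(\max_t\Lambda_t>K)\le e^{-\lambda K+\chi(\lambda)I}$. Summing over $a,z$, a premature round occurs with probability at most $\beta$.

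The loss of $\pi_t$ at $X_t$ is at least
$$g(X_t)\,1\{t-1\le t_{a^*(X_t)}(X_t)\}\,1\{\text{no premature round before }t\}-1\{t\text{ is the first premature round}\}.$$
Take expectations, use the independence of $X_t$ from the past, and sum over $t$. ∎

## Appendix C. Proofs

### C.1 Proof of Proposition 1

For the upper bound, follow a chain from Lemma B.1 with $a=a^*(x)$. Deployment 0 reveals $\mu_a(y_0)$. Once $\mu_a(y_j)$ is revealed, every consistent $\mu'$ satisfies $\mu'_a\ge\mu_a(y_j)-Lr(y_j)^s>\mu_b$ on $B_{y_j}$. Also, $\mu_b$ is known wherever $ML$ uses $b$. The next deployment may therefore use $a$ throughout $B_{y_j}$, which contains $y_{j+1}$.

For the lower bound, we show by induction that if deployment $j$ uses $a$ at $z$ and $\tau_a(z)>0$, then $\inf_{\Gamma(z)}\int1/\delta\le Cj$. This is immediate if $ML(a|z)>0$. Otherwise the policy is worse than $ML$ at $z$ under the alternative of Section B.3 with $\eta=k_s\tau_a(z)/2$. That alternative must already have been refuted, so an earlier deployment used $a$ at some $y$ with $W_{a,z}(y)>0$. By Lemma B.6, $\tau_a(y)>0$ and the segment from $y$ to $z$ adds at most $C$ to the integral. Finally, the index is at least 1 because $g(x)>0$. ∎

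### C.2 Proof of Theorem 1

**Part (a).** Harmlessness and monotonicity follow from Lemma B.2. The event $\mathcal E^c$ contributes at most 2 to the regret. On $\mathcal E$, $A_t$ is at least as good as $A_t^0$. Contexts with $\Delta=0$ therefore contribute at most $T\,E[g1\{\Delta=0\}]\le\Psi_T$.

Fix $y$ with $\Delta(y)>0$, and write $r=r(y)$. Consider the expected loss incurred in $B_y$ on $\mathcal E$. Rounds up to $C_2\ell D(y)$ contribute at most $C\min\{T,\ell D(y)\}\int_{B_y}g$.

Let $\bar g$ be the supremum of $\mu_{a^*(y)}(x)-\mu_b(x)$ over $x\in B_y$ and $b$ with $ML(b|x)>0$. By Lemma B.5, later rounds contribute at most
$$C\bar g\min\{Tr^p,N(y)\}\le C\bar g\,r^p\min\{T,\ell q(y)\}.$$
For any such $x$ and suboptimal $b$, the loss of $b$ on $B(x,r)$ is at least half its value at $x$. Assumption 2 then gives $\bar gr^p\le C\int_{B(y,2r)}g$.

Appending a segment to a path shows that $D(y)\le CD(x)$ for $x\in B(y,2r)$. The expected loss in $B_y$ is thus at most
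$$C\int_{B(y,2r(y))}g(x)\min\{T,\ell D(x)\}\,dx .$$
Multiply by $r(y)^{-p}$ and integrate over $\{y:\Delta(y)>0\}$. By (4), each $x$ with $\Delta(x)>0$ satisfies
$$\int\frac{1\{x\in B_y\}}{r(y)^p}\,dy\ge c,\qquad\int\frac{1\{x\in B(y,2r(y))\}}{r(y)^p}\,dy\le C .$$
Fubini's theorem gives $R_T\le C\Psi_T+2$.

**Part (b).** For a small constant $c_1$, apply Lemma B.7 with $h=(c_1/T)^{1/p}$ and $|Z|\le CT/c_1$. Take $t_a=c_1\ell D$ on $\{\tau_a>0\}$ and $t_a=\infty$ elsewhere. Since $L\le T^{s/p}$, we have $\eta\le2c_1^{s/p}\le1$. We claim that $I\le Cc_1\ell$, with $C$ independent of $c_1$.

If $\tau_a(z)<2\eta/k_s$, then (5) shows that $W_{a,z}$ is supported in $B(z,Ch)$. The integral defining $I$ is at most $CTh^p=Cc_1$.

Otherwise, $\tau_a\ge\tau_a(z)/2$ on $B(z,h)$ and $h\le\delta(z)$. Hence $D\le d(z)+Cq(z)$ on that ball. Let $W_{a,z}(y)>0$. Lemma B.6 gives $\tau_a(y)>0$ and $d(z)\le d(y)+Cq(z)$. Also $t_a^0(y)\ge c_1\ell d(y)$, because $ML(a|y)>0$ implies $y\in S$. Therefore
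$$(T_{a,z}-t_a^0(y))_+\le Cc_1\ell\,q(z),$$
where the left side is zero if $d(y)=\infty$. By (5), $\int W_{a,z}^2f\le C\Delta(z)^2\delta(z)^p=C/q(z)$. This proves the claim.

Take $K=\ell/4$ and $\lambda=4$, and choose $c_1$ so that $\chi(4)I\le\ell/4$. Then $\beta\le4|Z|\alpha^{3/4}\le CT^{-1/2}$. For $T$ above a constant, $\beta\le1/2$ and $R_T\ge c_1\Psi_T/2-1$. For smaller $T$, use $\Psi_T\le T$ and decrease $c$. ∎

### C.3 Proof of Theorem 2

Put $n_0=\ell L^{p+1}$. Constants here may depend on the fixed instance. We have $\log(LT)=o(\ell)$, so $\ell'=(1+o(1))\ell$. For $v\in\mathbb R^p$, polar coordinates give
$$\frac12\int_{\mathbb R^p}(H-L\|y\|)_+^2\,(v\cdot y)_+\,dy=\frac{\|v\|H^{p+3}\omega_{p-1}}{2L^{p+1}}\int_0^1(1-r)^2r^p\,dr=\frac{\|v\|H^{p+3}}{c_pL^{p+1}}.\tag{6}$$

**Step 1: Lower bound.** For $M>0$, let $\nu_a=\min\{M,\ c_p/(f(\tau_a)_+^{p+3})\}$. This function is continuous and positive. Let $U_a^M(x)$ be the smaller of $\theta$ and the infimum of $\int\nu_a$ over paths in $\mathcal X$ from $\{ML(a|\cdot)>0\}$ to $x$. Its local Lipschitz constant is at most $\nu_a$.

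Fix a small $\varepsilon>0$. Extend $U_a^M$ by projection onto $\mathcal X$ and mollify. This gives a smooth $V_a$ with $|V_a-U_a^M|\le\varepsilon$ and $\|\nabla V_a\|\le(1+\varepsilon)\nu_a$.

Apply Lemma B.7 with $h=L^{-2}$, $|Z|\le CL^{2p}$ and $t_a=(1-5\varepsilon)n_0(V_a-\varepsilon)_+$. This schedule vanishes where $ML(a|\cdot)>0$, so $t_a^0=t_a$. On the support of $W_{a,z}$,
$$(T_{a,z}-t_a(y))_+\le(1-5\varepsilon)n_0\big[(\nabla V_a(z)\cdot(z-y))_++O(L^{-2})\big].$$
By (5), (6) and uniform continuity of $f$,
$$I\le(1-5\varepsilon)(1+\varepsilon)\ell+o(\ell)\le(1-3\varepsilon)\ell$$
for large $L$. Take $K=(1-\varepsilon)\ell$ and a fixed $\lambda$ with $\chi(\lambda)\le(1+\varepsilon)\lambda$. Then $\beta\le2|Z|(e^{-\varepsilon\ell}+e^{-\lambda\varepsilon\ell})\to0$. Letting $\varepsilon\to0$, every sequence of harmless learners satisfies
$$\liminf R_T/n_0\ge E\big[g(X)\,U^M_{a^*(X)}(X)\big].$$

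Fix $x$ with $\tau_a(x)>0$, and take $M$ large enough that $\nu_a(x)<M$. A path to $x$ that stays in $\{\nu_a<M\}$ starts in $S$ and costs at least $U(x)$. Any other path has a final arc in that set along which $\tau_a$ rises from at most $CM^{-1/(p+3)}$ to $\tau_a(x)$. Since $\tau_a$ is Lipschitz, this arc costs at least
$$c\int_{CM^{-1/(p+3)}}^{\tau_a(x)}v^{-p-3}\,dv,$$
which diverges as $M\to\infty$. So $U_a^M(x)\ge\min\{\theta,U(x)\}$ for large $M$. Fatou's lemma completes the lower bound.

**Step 2: The initial rounds.** Work on $\mathcal E$, and let $T_0=\lceil\ell L^{p+1/2}\rceil=o(n_0)$. Fix $\varepsilon>0$. If $ML(b|x)>0$, Lemma B.4 gives at least $c\varepsilon^p\ell\sqrt L$ uses of $b$ in $B(x,\varepsilon/(100L))$ by round $T_0$. By Lemma B.3, the intervals of all such pairs $(b,x)$ then have length $o(1)$, uniformly. Lemma B.5 holds with its times shifted by $T_0$.

Call $x$ *settled* once the policy gives $a^*(x)$ probability one. A point with $ML(a^*(x)|x)=1$ is always settled. On sets where $\Delta$ is bounded below, Lemmas B.2 and B.3 show that reached points are settled after round $T_0$, for large $L$.

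**Step 3: Growth of a ball.** Fix $y$ and $R,v>0$ such that $B(y,2R+v)$ lies in the interior of $\mathcal X$. Suppose that $f\ge f_0$ and $\tau_a\ge\Delta_0>0$ on this ball. Suppose also that, with probability tending to one, $B(y,R)$ is settled from a deterministic round $t_0>T_0$ on. Put
$$\zeta=\frac{(1+\varepsilon)c_pn_0}{f_0\Delta_0^{p+3}},\qquad t(x)=t_0+\zeta\,(\|x-y\|-R+2/L).$$
We claim that, with probability tending to one, every $x$ with $R-2/L\le\|x-y\|\le R+v$ is settled in all rounds $t\ge t(x)$.

Choose grid heights $H\to H_0<\Delta_0$ with $(1+\varepsilon)(H_0/\Delta_0)^{p+3}>1$. For each $z\in Z_0$ within $1/(LT)$ of the annulus $R\le\|x-y\|\le R+v$, let
$$J_z=\sum_u(H-L\|X_u-z\|)_+^2\,1\{t(X_u)\le u<t(z)-1\},$$
extending the i.i.d. contexts beyond $T$ if necessary. The summands are independent and lie in $[0,1]$.

Within distance $1/L$ of $z$, the function $t$ is affine with slope $\zeta$, up to an error $O(\zeta/L^2)$. Rounding to integers costs $O(1)=o(\zeta/L)$. So (6) gives, uniformly in $z$,
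$$EJ_z\ge(2+o(1))(1+\varepsilon)(H_0/\Delta_0)^{p+3}\,\ell.$$
By Chernoff's bound and $\log|Z_0|=o(\ell)$, there is $\varepsilon'>0$ such that all $J_z\ge(2+\varepsilon')\ell$ with probability tending to one.

Write $Q=\sum w_u^2$ for the weights in (1) with this $a,z,H$. For fixed $\lambda>0$, Ville's inequality gives, with probability at least $1-1/T$,
$$-\sum w_u\xi_u\le\lambda Q/2+\lambda^{-1}\log(T|Z_0|)$$
for all $z$ and all rounds. For small $\lambda$ and large $L$, the inequality $Q\ge(2+\varepsilon')\ell$ therefore implies $Q/2+\sum w_u\xi_u\ge\ell'$.

On these events we prove the claim by induction on the round $t$. It already holds inside $B(y,R)$. Take $x$ in the annulus with $t\ge t(x)$, and let $z$ be its nearest grid point. For large $L$ we have $t(z)-1\le t(x)$. Every round contributing to $J_z$ is then earlier than $t$, and its context satisfies $R-2/L\le\|X_u-y\|\le R+v$. By induction, that round used $a$. Thus $Q\ge J_z$.

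The lower endpoint of (1) at $x$ equals
$$\frac{\sum w_u\mu_a(X_u)}{\sum w_u}-H+\frac{Q/2+\sum w_u\xi_u-\ell'}{\sum w_u}-L\|x-z\|\ \ge\ \mu_a(x)-H_0-o(1).$$
If $ML(b|x)>0$, Step 2 shows that the upper bound for $b$ is at most $\mu_b(x)+o(1)$. Since $\tau_a(x)\ge\Delta_0>H_0$, the point $x$ is settled. This proves the claim.

**Step 4: Upper bound.** Fix an interior $x$ with $U(x)<\theta$, and a path in $\Gamma(x)$ of cost at most $U(x)+\varepsilon$. Within a small distance $R'$ of its starting point, $D\le C(L^p+R'L^{p+1})$, where $C$ depends on that point. By Step 2, this neighborhood is settled by round $\varepsilon n_0$ if $R'$ is small enough and $L$ is large.

Contract the path slightly toward $x$. It then lies in the interior of $\mathcal X$, starts inside that neighborhood, and costs at most $U(x)+2\varepsilon$. Choose finitely many closely spaced points $y_0,\dots,y_J=x$ along it, and a small $R$.

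Apply Step 3 successively with $v=\|y_{j+1}-y_j\|$, noting that $B(y_{j+1},R)\subset B(y_j,R+v)$. The times form a Riemann sum for the path cost. With probability tending to one, $x$ is therefore settled by round $(U(x)+O(\varepsilon))n_0$.

On $\mathcal E$, the loss at $x$ is at most $g(x)$ until $x$ is settled and zero afterwards. Let $\varepsilon\to0$ and integrate over $x$, using the reverse Fatou lemma. This gives $\limsup R_T/n_0\le E[g\min\{\theta,U\}]$. ∎

### C.4 Proof of Theorem 3

**Part (a).** Harmlessness follows from Lemma B.2. Work on $\mathcal E$, and apply Lemmas B.3 and B.5 with exponent 1. Put $r_0=\kappa/8$ and $t(r)=C_3\ell r^{-2s-p}$ for a large $C_3$.

**Step 1.** *If $r\le r_0$ and $t(r)\le t\le T$, the interval for $a$ has length at most $C_4r^s$ at every $x$ with $\operatorname{dist}(x,\Omega_a)\le r$.*

Take the path in Assumption 3(b) from a nearest point of $\overline\Omega_a$, and let $y=\gamma(r)$. Then $\|y-x\|\le2r$, $\Delta(y)\ge\kappa r$, and
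$$D(y)\le Cr^{-p-2}+C\int_r^\infty v^{-p-3}dv\le Cr^{-p-2}.$$
Since $s>1$, Lemma B.5 shows that $y$ is reached by round $t/2$. Afterwards, all but $C\ell r^{-2}$ arrivals in $B(y,cr)$ receive $a$.

Use (3) with the grid point $z$ nearest $x$ and a dyadic $h\in[4r,8r)$. The set $B(y,cr)\subset B(z,h)$ contains a regular grid of $(k+1)^p$ nodes with spacing $\asymp r$. No nonzero polynomial of degree at most $k$ vanishes on this grid. By compactness in the rescaled coordinates, the nodes have disjoint surrounding balls of radius $\asymp r$, inside $B(y,cr)$, such that $\sum\phi\phi^\top\succeq c\,\mathrm{Id}$ whenever one point is taken from each ball.

By Lemma B.4, each ball receives at least $ctr^p$ contexts between rounds $t/2$ and $t-1$. For large $C_3$, at least half of them receive $a$. Hence $M\succeq ctr^p\,\mathrm{Id}$, while $N\le Ctr^p$. The length of (3) is at most $C\big(r^s+\sqrt{\ell/(tr^p)}\big)\le C_4r^s$.

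**Step 2.** *For each fixed $\varepsilon\in(0,1]$, at most $C_\varepsilon\ell$ rounds have loss at least $\varepsilon$.*

By Assumption 3(a), an action $a$ that is optimal at $x$ has $x\in\overline\Omega_a$. By Step 1, its interval there has length at most $\varepsilon/5$ after $C_\varepsilon\ell$ rounds. Cover $\mathcal X$ by finitely many balls of radius $\varepsilon/(100L)$. Once $b$ has been taken at least $C_1\ell/\varepsilon^2$ times in one of them, Lemmas B.2 and B.3 exclude any further use of $b$ there with loss at least $\varepsilon$.

**Step 3.** Fix $\varepsilon\le\kappa r_0$ such that $2C_4(v/\kappa)^s<v$ for all $0<v<\varepsilon$. This is possible because $s>1$. For $t\ge t(r_0)$, define $r_t$ by $t(r_t)=t$.

Suppose that round $t$ has loss $v\in(0,\varepsilon)$. By Assumption 3(a), Step 1 applies with $r=\max\{r_t,v/\kappa\}$ to both $A_t$ and an optimal action. Lemma B.2 gives $v\le2C_4r^s$. The choice of $\varepsilon$ forces $r=r_t$, so $\Delta(X_t)\le v\le2C_4r_t^s$. Assumption 3(c) now yields
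$$R_T\le C\ell+C\sum_{t\le T}(\ell/t)^{2s/(2s+p)}.$$
Together with $R_T\le T$, this proves (a).

**Part (b).** We use the standard Assouad construction. Let $f=1$, let the noise be Gaussian, and let $ML$ choose action 2 exactly when $x_1>1/2$. Put $h=T^{-1/(2s+p)}$. Choose at least $ch^{1-p}$ points $z_j$ in $\{x_1=1/2\}$, at mutual distance at least $2h$.

Let $\psi$ be smooth, with values in $[0,1]$, supported in the open unit ball, and equal to 1 on the ball of radius $1/2$. For signs $\sigma_j$ and a small constant $c_2$, set
$$\mu_1=0,\qquad\mu_2(x)=c_2\Big[x_1-\tfrac12+c_2h^s\sum_j\sigma_j\psi\big((x-z_j)/h\big)\Big].$$
These functions belong to $\mathcal F(s,L)$ and satisfy $\partial_1\mu_2\ge c_2/2$. Assumptions 1–3 hold for small $\kappa$, using paths parallel to the first axis that stop at a face of the cube.

The set $\{x\in B(z_j,h/2):|x_1-1/2|\le c_2h^s/2\}$ has volume at least $ch^{s+p-1}$. On it, $\sigma_j$ determines the optimal action and the gap is at least $ch^s$. Flipping $\sigma_j$ changes the law of the data by a Kullback–Leibler divergence of at most $Cc_2^4Th^{2s+p}\le1/2$.

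By Pinsker's inequality, at each point of this set and in each round, the error probability averaged over signs is at least $1/4$. The average regret is therefore at least
$$cT\cdot h^{1-p}\cdot h^{s+p-1}\cdot h^s=cT^{p/(2s+p)}.\qquad∎$$
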